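\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bb}{\mathbb}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\scp}[2]{\langle #1, #2 \rangle}
\newcommand{\ie}{\emph{i.e.}, }
\newcommand{\eg}{\emph{e.g.}, }
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{argmin}

\title{Consistent Basis Pursuit for Matrix Completion from Rounded Entries:\\
Optimal Error Decay without Dithering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the recovery of an $n\times n$ matrix of rank $r$ and
coherence $\mu$ from about $M$ random entries, each rounded with step $\delta$.
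Known bounds on the root mean square error are at best of order
$\delta\sqrt{rn/M}$, and they rely on dithering or random noise. We prove that
Consistent Basis Pursuit (CoBP), which returns a matrix of least nuclear norm
compatible with the rounded data, has error $O(\delta\,\mu r\log(2\mu r)\,n/M)$
once $M\gtrsim\mu^2r^2n\log^2n$. No dithering is needed: the bound holds for most
matrices in a small neighborhood of any incoherent matrix, provided the
quantizer is fine enough. For Gaussian factors of rank $r\geq\log n$, $O(\log r)$
bits per entry suffice. With dithering, the bound holds for each incoherent
matrix, at every resolution and whatever its singular values. We also show that
no decoder beats the order $\delta rn/M$. The proof combines a flatness property
of nuclear norm minimizers with a lower tail estimate showing that the factors of
a low-rank matrix can play the role of the dither.
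\end{abstract}

\section{Introduction}
\label{sec:intro}

A quantized measurement tells us in which interval the true value lies. A
reconstruction method is \emph{consistent} if its output respects all these
intervals. For random frames, consistency improves the error decay in the number
$M$ of measurements from $M^{-1/2}$ to the optimal
$M^{-1}$~\cite{GVT,PW,Jacques,YN}. Moshtaghpour \emph{et al.}~\cite{CoBP} combined
consistency with atomic norm minimization in a program called Consistent Basis
Pursuit (CoBP), and gave its first analysis for low-rank matrices. They proved a
decay in $M^{-1/4}$ for dithered Gaussian measurements, and observed one close to
$M^{-1}$. Up to logarithms, this faster rate has since been established for
projected gradient descent with dithered sub-Gaussian measurements~\cite{CY}.

These results ask for dense random projections and, in the multi-bit case, for a
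random dither. Low-rank data usually come with neither: one is given some entries
of a matrix, and these have simply been rounded. To our knowledge, no published
guarantee for quantized matrix completion decays faster than $M^{-1/2}$, even
with dithering (see Sec.~\ref{sec:noise}).

We show that CoBP reaches the rate $M^{-1}$ in this setting. For a generic
$n\times n$ matrix $\bs X_0$ of rank $r$ and coherence $\mu$, rounded with a small
enough step $\delta$, every CoBP solution satisfies
\begin{equation}
\label{eq:informal}
\tfrac1n\|\bs X^*-\bs X_0\|_F\ \lesssim\ \delta\,\frac{\mu rn}{M}\,\log(2\mu r)
\end{equation}
as soon as $M\gtrsim\mu^2r^2n\log^2n$ (Theorem~\ref{thm:main}). This is optimal up
to the factor $\mu\log(2\mu r)$. CoBP thus restores about $\log_2(M/rn)$ of the
discarded bits of a typical entry, twice the number given by the square-root
rate. It does so without knowing the rank and without any tuning parameter.

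Two obstacles must be overcome. First, the analysis in~\cite{CoBP} only uses that
$\bs X^*$ is feasible and has no larger norm than $\bs X_0$. For entrywise
sampling, matrices with these two properties can be far from $\bs X_0$, as Krahmer
and St\"oger showed for an $\ell_2$ constraint~\cite{KS}. We use instead the
optimality conditions, row by row. Second, without dithering, the $n^2$ rounding
errors are functions of only $2nr$ parameters, so they are far from independent.
We prove that they nevertheless obey the lower tail bound that the analysis
requires.

Sec.~\ref{sec:model} sets the model and reviews earlier guarantees.
Sec.~\ref{sec:prox} bounds the size of consistent perturbations that are
\emph{flat} in a suitable sense. Sec.~\ref{sec:cobp} shows that the error of CoBP
is flat and derives the main theorem, whose optimality is the subject of
Sec.~\ref{sec:lower}.

\medskip
\noindent\emph{Conventions:} We assume $n\geq2$. The operator, nuclear and
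Frobenius norms of $\bs X$ are $\|\bs X\|$, $\|\bs X\|_*$ and $\|\bs X\|_F$, its
least singular value is $s_{\min}(\bs X)$, and
$\|\bs X\|_\infty:=\max_{ij}|X_{ij}|$. The rows of $\bs U$ are written $\bs u_i$,
and similarly for other letters. Vector norms are Euclidean, and
$\log_+:=\max(\log,0)$. The letters $C,c$ denote positive universal constants that
may change at each occurrence, and $f\lesssim g$ means $f\leq Cg$. In a hypothesis,
$C$ is understood to be large enough. The Kullback--Leibler divergence is $\KL$.

\section{Quantized Completion of Low-Rank Matrices}
\label{sec:model}

\subsection{Low-rank Signal Model}

Fix $\mu\geq1$ and set $K:=\mu r$. Let
$\bs\Sigma={\rm diag}(\sigma_1,\dots,\sigma_r)$ have positive diagonal entries,
and let $\bar{\bs U},\bar{\bs V}\in\bb R^{n\times r}$ be deterministic matrices
with
\begin{equation}
\label{eq:incoh}
\max_i\|\bar{\bs u}_i\|^2,\ \max_j\|\bar{\bs v}_j\|^2\leq K,\qquad
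s_{\min}(\bar{\bs U}),\ s_{\min}(\bar{\bs V})\geq\tfrac12\sqrt n.
\end{equation}
Let $0<\eta\leq c_0/\sqrt K$, where $c_0\leq1/4$ is a universal constant fixed in
Prop.~\ref{prop:code}. Our signals lie in
\[
\cl K:=\big\{\bs U\bs\Sigma\bs V^T:\ \|\bs U-\bar{\bs U}\|_\infty\leq\eta/2,\
\|\bs V-\bar{\bs V}\|_\infty\leq\eta/2\big\}.
\]
Recall that a rank-$r$ matrix is \emph{$\mu$-incoherent} if the rows of its two
matrices of singular vectors have squared norm at most $\mu r/n$~\cite{CR}. Every
such matrix is the center of a set $\cl K$: multiply its singular vectors by
$\sqrt n$ and divide its singular values by $n$. The decoder knows none of these
parameters.

\subsection{Quantized Sampling}

Each pair $(i,j)$ is put in a set $\Omega$ with probability $p=M/n^2\in(0,1]$,
independently of the others and of everything else. With
$\cl Q(t):=\delta(\lfloor t/\delta\rfloor+\frac12)$, we observe
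\begin{equation}
\label{eq:model}
q_{ij}=\cl Q\big((\bs X_0)_{ij}+\xi_{ij}\big),\qquad(i,j)\in\Omega,
\end{equation}
for known offsets $\bs\xi$. Plain rounding is the case $\bs\xi=\bs0$. It cannot
distinguish the constant matrices with value in $(0,\delta)$, so some signals must
be excluded. We consider two settings.
\begin{itemize}
\item[(G)] \emph{Generic signal, no dithering.} The offsets are deterministic,
\eg zero, and $\bs X_0=\bs U\bs\Sigma\bs V^T$. The entries of $\bs U$ and $\bs V$
are independent, lie within $\eta/2$ of those of $\bar{\bs U}$ and $\bar{\bs V}$,
and have densities bounded by $2/\eta$.
\item[(D)] \emph{Arbitrary signal, dithering.} The matrix $\bs X_0\in\cl K$ is
fixed, and the $\xi_{ij}$ are independent and uniform on $[-\delta/2,\delta/2]$.
\end{itemize}
In setting (G), the fineness of the quantizer is measured by
\begin{equation}
\label{eq:B}
B:=\sum_{k=1}^r\log_+\frac{\eta^2\sigma_k}{4\delta}.
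\end{equation}
Once all its terms are positive, each extra bit per entry adds $r\log2$ to $B$.

\subsection{Quantization as Noise}
\label{sec:noise}

Without dithering, one can treat rounding as a bounded perturbation. Basis Pursuit
Denoise then guarantees a root mean square error $O(\sqrt n\,\delta)$~\cite{CP},
and the algorithm of~\cite{Kelner} lowers this to $O(r^{1.5+o(1)}\delta)$. Neither
bound goes below $\delta$. With dithering, the rounding errors are independent,
and results on noisy completion give the order $\delta\sqrt{rn/M}$ for
well-conditioned matrices and small $\delta$~\cite{CCFMY}. The bounds designed for
quantized completion in~\cite{DPVW,CNW} decay at best like $M^{-1/2}$. Closest to
our program is the work of Eamaz \emph{et al.}~\cite{EYS}, which uses consistent
nuclear norm minimization for dithered 1-bit completion. Finally, rounded low-rank
matrices motivate the problem of $\ell_\infty$ low-rank approximation, which is
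NP-hard in general~\cite{GS}.

\section{Proximity of Consistent Matrices}
\label{sec:prox}

Let $t^-_{ij}$ be $\delta$ times the fractional part of
$((\bs X_0)_{ij}+\xi_{ij})/\delta$, and let $t^+_{ij}:=\delta-t^-_{ij}$. These are
the distances to the thresholds below and above. We call $\bs X_0+\bs E$
\emph{consistent} if it lies in the closure of the quantization cell of $\bs X_0$,
\ie if
\begin{equation}
\label{eq:cons}
sE_{ij}\leq t^s_{ij}\qquad\text{for all }(i,j)\in\Omega\text{ and }s=\pm1.
\end{equation}
As for frames~\cite{PW,YN}, the rate $M^{-1}$ comes from the few measurements that
fall very close to a threshold. We first show that these are well spread.

\subsection{Entries Close to a Threshold}

Fix $d\geq8$; our target error is $\delta d/(np)$. A \emph{level} is a power of two
$\tau$ with $\frac18\leq\tau\leq\min(n,50\sqrt{Kn})$. There are at most $n^3$
levels. Set
\[
\theta_\tau:=\min\big(1,\tfrac{\tau d}{np}\big)\geq\tfrac1n,\qquad
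p_\tau:=p\,\theta_\tau=\min\big(p,\tfrac{\tau d}{n}\big).
\]
At level $\tau$, an entry is \emph{$s$-tight} if $(i,j)\in\Omega$ and
$t^s_{ij}\leq\theta_\tau\delta$. We denote by $D_{\tau,i}$ and $D'_{\tau,j}$ the
numbers of entries of row $i$ and of column $j$ that are tight for some sign.

A \emph{pattern} is a matrix $\bs S\in\{0,\pm1\}^{n\times n}$. We write $|\bs S|$
for its number of nonzero entries, and $N_\tau(\bs S)$ for the number of those
entries $(i,j)$ that are $S_{ij}$-tight. A pattern is \emph{thin} at level $\tau$ if
all its rows, or all its columns, have at most $\lceil n/\tau\rceil$ nonzero
entries.

\begin{proposition}[Self-dithering]
\label{prop:self}
Assume (D), or assume (G) with $B\geq2d+C\log n$. There is an event $\cl A$ of
probability at least $1-n^{-4}$ such that, for every level $\tau$, every thin
pattern $\bs S$, and each $D$ among the $D_{\tau,i}$ and $D'_{\tau,j}$,
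\begin{equation}
\label{eq:mgf}
\bb E\big[1_{\cl A}\,e^{-N_\tau(\bs S)}\big]\leq e^{-p_\tau|\bs S|/8},\qquad
\bb E\big[1_{\cl A}\,e^{D}\big]\leq e^{7np_\tau}.
\end{equation}
\end{proposition}

The proof reveals the columns one at a time, in the spirit of the
Kleitman--Winston argument for counting independent sets~\cite{KW}.

\begin{proof}
Under (D), distinct entries are independent and each is $s$-tight with probability
$p_\tau$. Both bounds follow, with $\cl A$ the sure event. We now assume (G).

\emph{Step 1: mixing.} Let $\bs u=\bs u_i$ and $\bs v=\bs v_j$. Let
$\chi(\bs u,\bs v)$ be the indicator that $\scp{\bs u}{\bs\Sigma\bs v}/\delta$ lies
in a given arc of length $\theta$ of $\bb R/\bb Z$. We claim that, for every
measurable $g$ with $|g|\leq1$,
\begin{equation}
\label{eq:mix}
\bb E_{\bs v}\big|\bb E_{\bs u}\big[g(\bs u)\,(\chi(\bs u,\bs v)-\theta)\big]\big|^2
\leq4e^{-B}.
\end{equation}
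For an integer $\ell\neq0$, consider the operator
$T_\ell g(\bs v):=\bb E_{\bs u}[g(\bs u)\exp(2\pi{\rm i}\ell
\scp{\bs u}{\bs\Sigma\bs v}/\delta)]$ between the $L^2$ spaces of the laws of
$\bs u$ and $\bs v$. It is the tensor product of $r$ operators in one variable,
each of norm at most $1$. If $f_1,f_2\leq2/\eta$ are the densities of the $k$-th
coordinates of $\bs u$ and $\bs v$, Plancherel's identity gives, for any
$h\in L^2(f_1)$,
\[
\int\big|\widehat{hf_1}(-\ell\sigma_kv/\delta)\big|^2f_2(v)\,{\rm d}v
\leq\frac2\eta\,\frac{\delta}{|\ell|\sigma_k}\int|h|^2f_1^2
\leq\frac{4\delta}{\eta^2\sigma_k|\ell|}\int|h|^2f_1.
\]
We use this bound for the indices $k$ that contribute to~\eqref{eq:B}. There is at
least one, so $\|T_\ell\|\leq e^{-B/2}|\ell|^{-1/2}$. The Fourier coefficients of
the indicator of an arc are at most $1/(\pi|\ell|)$ in modulus, and
$\sum_{\ell\neq0}\pi^{-1}|\ell|^{-3/2}<2$. This proves~\eqref{eq:mix} for the
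Fej\'er means of the indicator. As $\scp{\bs u}{\bs\Sigma\bs v}$ has no atoms,
dominated convergence gives the claim.

\emph{Step 2: one row.} Fix a level $\tau$, a row $i$, distinct columns
$j_1<\dots<j_m$ with $1\leq m\leq\lceil n/\tau\rceil$, and signs $s_1,\dots,s_m$.
Write $\theta=\theta_\tau$, and note that $p_\tau m\leq2d$ because $\tau\leq n$. Let
$\chi_l$ be the indicator of $t^{s_l}_{ij_l}\leq\theta\delta$. It is a function of
$(\bs u_i,\bs v_{j_l})$ of the type considered in Step~1. Put
\[
g_l:=\prod_{l'\leq l}\big(1-\tfrac p2\chi_{l'}\big)\in[0,1],\qquad
Z_l:=\bb E_{\bs u_i}g_l.
\]
Let $N$ be the number of $l$ for which $(i,j_l)$ is $s_l$-tight. Averaging over
$\Omega$ and using $1-e^{-1}\geq\frac12$ gives $\bb E[e^{-N}\,|\,\bs V]\leq Z_m$.

Call step $l$ \emph{bad} if
$\bb E_{\bs u_i}[g_{l-1}(\chi_l-\theta)]<-\frac12\theta e^{-d}$. The function
$g_{l-1}$ does not involve $\bs v_{j_l}$. By~\eqref{eq:mix}, conditionally on
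$\bs v_{j_1},\dots,\bs v_{j_{l-1}}$, step $l$ is therefore bad with probability at
most $\beta:=16n^2e^{2d-B}$. If it is not bad and $Z_{l-1}\geq e^{-d}$, then
\[
Z_l=Z_{l-1}-\tfrac p2\,\bb E_{\bs u_i}[g_{l-1}\chi_l]\leq(1-p_\tau/4)\,Z_{l-1}.
\]
The sequence $Z_l$ is nonincreasing and $Z_0=1$. Hence, if at most $m/2$ steps are
bad,
\begin{equation}
\label{eq:row}
\bb E[e^{-N}\,|\,\bs V]\leq\max\big(e^{-d},e^{-p_\tau m/8}\big)=e^{-p_\tau m/8}.
\end{equation}

\emph{Step 3: all patterns.} More than $m/2$ steps are bad with probability at most
$2^m\beta^{m/2}$, and there are at most $(2n)^m$ choices of columns and signs.
Thus~\eqref{eq:row} holds for all levels, rows, columns and signs, outside an event
determined by $\bs V$ of probability at most
$n^4\sum_{m\geq1}(4n\sqrt\beta)^m$. Our assumption on $B$ makes this less than
$n^{-4}/4$. Given $\bs V$, the rows are independent. Multiplying~\eqref{eq:row} over
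them gives the first bound in~\eqref{eq:mgf} for the patterns whose rows have at
most $\lceil n/\tau\rceil$ nonzero entries.

Next apply~\eqref{eq:mix} with $g=1$, Chebyshev's inequality and a union bound.
Outside an event determined by $\bs V$ of probability at most
$8n^7e^{-B}\leq n^{-4}/4$, we have
$\bb P(t^s_{ij}\leq\theta_\tau\delta\,|\,\bs V)\leq2\theta_\tau$ for all
$i,j,s,\tau$. Given such a $\bs V$, $D'_{\tau,j}$ is a sum of $n$ independent
Bernoulli variables with means at most $4p_\tau$. As $4(e-1)<7$, the second bound
follows for $D'_{\tau,j}$.

Exchanging $\bs U$ and $\bs V$ handles the other thin patterns and the
$D_{\tau,i}$. We let $\cl A$ be the event that none of the four exceptional events
occurs.
\end{proof}

\subsection{Flat Matrices}

We call $\bs H\in\bb R^{n\times n}$ \emph{flat} if $\|\bs H\|_F=n$ and there are
vectors $\bs a_i,\bs a'_j\in\bb R^r$, vectors $\bs y_i,\bs y'_j$ in some Euclidean
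space, and weights $m_i,m'_j\geq1$ such that, for all $i,j$,
\begin{gather}
\big|H_{ij}-\scp{\bs a_i}{\bar{\bs v}_j}-\scp{\bar{\bs u}_i}{\bs a'_j}
-\scp{\bs y_i}{\bs y'_j}\big|\leq c_0\max(m_i,m'_j),\label{eq:flat1}\\
\|\bs a_i\|\leq m_i,\qquad\|\bs y_i\|^2\leq\sqrt K\,m_i,\qquad
\textstyle\sum_im_i^2\leq145\,n,\label{eq:flat2}
\end{gather}
and such that~\eqref{eq:flat2} also holds for the primed quantities. This notion
involves only the deterministic centers $\bar{\bs U},\bar{\bs V}$. It implies
$\|\bs H\|_\infty\leq\min(n,50\sqrt{Kn})$.

We now show that describing most entries of a flat matrix to precision $\tau$ costs
$O(n\Delta_\tau)$ nats, where
\[
\Delta_\tau:=K/\tau\quad(\tau\leq K),\qquad
\Delta_\tau:=(K/\tau)^2\log(e\tau/K)\quad(\tau>K).
\]
Summing over the levels,
\begin{equation}
\label{eq:Delta}
\textstyle\sum_\tau\tau\Delta_\tau\lesssim K\log(2K),\qquad
\sum_\tau\tau^2\Delta_\tau\lesssim K^2\log^2n.
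\end{equation}

\begin{proposition}[Short descriptions]
\label{prop:code}
For a suitable universal $c_0$, there are probability laws $\pi_\tau$ on
$\bb R^{n\times n}$, depending only on $\bar{\bs U},\bar{\bs V},K,\tau$, with the
following property. For every flat $\bs H$ and every level $\tau$ there are a law
$\nu_\tau$, a set of entries $\cl J_\tau$, and $2n$ numbers
$\phi_{\tau,i},\phi'_{\tau,j}\in[0,1]$, with sum $\Phi_\tau$ and maximum
$\phi_\tau^{\max}$, such that:
\begin{itemize}
\item[(a)] if $\tilde{\bs H}\sim\nu_\tau$, then $\tilde{\bs H}$ vanishes outside
$\cl J_\tau$, and
$\bb P(|\tilde H_{ij}-H_{ij}|>\tau)\leq\phi_{\tau,i}+\phi'_{\tau,j}$ on
$\cl J_\tau$;
\item[(b)] $\sum_\tau\tau^2\,(|\cl J_\tau^c|+n\Phi_\tau)\leq10^{-4}n^2$;
\item[(c)] $\KL(\nu_\tau\|\pi_\tau)+n\phi_\tau^{\max}\lesssim n\Delta_\tau$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $L\geq5$ be a constant chosen at the end, and write $\lesssim_L$ when implied
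constants depend on it. Set
\[
c_0:=1/(3L^2),\qquad b:=L\tau^{3/4}\geq1,\qquad\Lambda:=L^2\tau>b,\qquad
\phi_0:=(b/\Lambda)^{12}=L^{-12}\tau^{-3}.
\]
The right side of~\eqref{eq:flat1} is at most $\tau/3$ when
$m_i,m'_j\leq\Lambda$. On $\cl J_\tau$, the matrix $\tilde{\bs H}$ will be the sum of
an approximation of the linear terms in~\eqref{eq:flat1} and one of
$\scp{\bs y_i}{\bs y'_j}$. It is a fixed function of independent ingredients, one of
which determines $\cl J_\tau$. We specify the law of each ingredient under
$\nu_\tau$ and under $\pi_\tau$. Then $\KL(\nu_\tau\|\pi_\tau)$ is at most the sum of
their divergences, which we call their costs.

\emph{Linear terms.} Replace $\bs a_i,\bs a'_j$ by independent Gaussian vectors of
covariance $\rho^2\bs I$, where $\rho^2:=\tau^2/(36K\log(2/\phi_0))$. They are
centered at $\bs a_i,\bs a'_j$ under $\nu_\tau$, and at $\bs0$ under $\pi_\tau$. The
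cost is at most
\[
145\,n/\rho^2\ \lesssim_L\ nK\tau^{-2}\log(16\tau)\ \lesssim\ n\Delta_\tau.
\]
By~\eqref{eq:incoh}, the error on a given entry is a centered Gaussian of variance
at most $2K\rho^2$. Its modulus exceeds $\tau/3$ with probability at most $\phi_0$.

\emph{Low levels, $\tau\leq9L^2K$.} Here
$1\lesssim_LK/\tau\lesssim_L\Delta_\tau$. Let
$\cl J_\tau:=\{(i,j):\min(m_i,m'_j)\leq b\}$. Its complement is the product of a set
of rows and a set of columns. Under $\pi_\tau$ these two sets are uniformly random,
so the cost is $2n\log2$. By~\eqref{eq:flat2},
\begin{equation}
\label{eq:low}
|\cl J_\tau^c|\leq(145\,n/b^2)^2\lesssim n^2L^{-4}\tau^{-3}.
\end{equation}
Let $\bs G$ be the Gram matrix of the $2n$ vectors $\bs y_i,\bs y'_j$. Draw $k$
independent vectors $(\bs z^l,\bs z'^l)\in\bb R^{2n}$, with law
$\cl N(\bs0,\bs G+b\sqrt K\bs I)$ under $\nu_\tau$ and
$\cl N(\bs0,b\sqrt K\bs I)$ under $\pi_\tau$. The cost is at most
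$k\tr(\bs G)/(2b\sqrt K)\leq13\,kn/b$. We approximate $\scp{\bs y_i}{\bs y'_j}$ by
its unbiased estimate $\frac1k\sum_lz^l_iz'^l_j$.

Let $(i,j)\in\cl J_\tau$ and $\bar m:=\max(b,m_i,m'_j)$. The product of the
variances of $z^l_i$ and $z'^l_j$ is at most
$K(m_i+b)(m'_j+b)\leq4Kb\bar m$. By the Marcinkiewicz--Zygmund inequality, the
estimation error has $L^{24}$ norm at most $C_1\sqrt{Kb\bar m/k}$, with $C_1$
universal. Take $k:=\lceil9C_1^2Kb\Lambda/\tau^2\rceil$. The cost is then
$\lesssim_LnK/\tau$, and the error exceeds $\tau/3$ in modulus with probability at
most $(\bar m/\Lambda)^{12}$. Therefore (a) holds with
\[
\phi_{\tau,i}:=\min\big(1,(\max(b,m_i)/\Lambda)^{12}\big)\geq\phi_0
\]
and the analogous $\phi'_{\tau,j}$; it is trivial when $\bar m>\Lambda$. As
$\phi^{\max}_\tau\leq1$, we also have (c).

\emph{High levels, $\tau>9L^2K$.} Put $\kappa:=\tau/(9L^2K)\in(1,\Lambda)$ and
\[
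w_i:=\lceil m_i/\kappa\rceil,\qquad w'_j:=\lceil m'_j/\kappa\rceil,\qquad
\cl J_\tau:=\{(i,j):\kappa w_iw'_j\leq\Lambda\}.
\]
On $\cl J_\tau$ we have $m_i,m'_j\leq\Lambda$ and
$\scp{\bs y_i}{\bs y'_j}^2\leq Km_im'_j\leq K\kappa\Lambda=\tau^2/9$. We approximate
this term by zero, and (a) holds with $\phi_{\tau,i}=\phi'_{\tau,j}=\phi_0$.

Since $w_i-1\leq m_i^2/\kappa^2$, the $2n$ nonnegative integers $w_i-1$, $w'_j-1$
have sum at most $x:=290\,n/\kappa^2$. There are
$\binom{2n+\lfloor x\rfloor}{\lfloor x\rfloor}\leq(e+2en/x)^x$ such sequences, and
$\pi_\tau$ picks one uniformly. The cost is
$\lesssim n\kappa^{-2}\log(e\kappa)\lesssim_Ln\Delta_\tau$. As
$\phi_0\leq\Delta_\tau$, (c) follows.

If $(i,j)\notin\cl J_\tau$, then one of $w_i,w'_j$ is at least $2$, say $w_i$. Then
$\kappa w_i\leq2m_i$ and $w'_j\leq2m'_j$, whence
\begin{equation}
\label{eq:high}
\tau<4m_im'_j/L^2.
\end{equation}

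\emph{Proof of (b).} The levels form a geometric sequence starting at $1/8$.
By~\eqref{eq:low}, \eqref{eq:high} and~\eqref{eq:flat2},
\[
\sum_\tau\tau^2|\cl J_\tau^c|\lesssim L^{-4}\Big(n^2+\sum_{ij}m_i^2m_j'^2\Big)
\lesssim L^{-4}n^2.
\]
Likewise,
\[
\sum_\tau\tau^2\phi_{\tau,i}\leq\sum_\tau\frac{1}{L^{12}\tau}
+\sum_\tau\tau^2\min\Big(1,\Big(\frac{m_i}{L^2\tau}\Big)^{12}\Big)
\lesssim L^{-4}m_i^2,
\]
so that $\sum_\tau\tau^2\Phi_\tau\lesssim L^{-4}n$. These implied constants do not
depend on $L$, and a large universal $L$ gives (b).
\end{proof}

\subsection{Consistency Width}

We call $\bs H$ \emph{admissible} if $sH_{ij}\leq\tau$ whenever $(i,j)$ is $s$-tight
at a level $\tau$. By~\eqref{eq:cons} and the definition of $\theta_\tau$,
\begin{equation}
\label{eq:adm}
\bs X_0+\epsilon\bs H\ \text{consistent for some}\ \epsilon\geq\tfrac{\delta d}{np}
\quad\Longrightarrow\quad\bs H\ \text{admissible}.
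\end{equation}

\begin{proposition}[Consistency width]
\label{prop:width}
Let $d\geq CK\log(2K)$, and assume the hypothesis of Prop.~\ref{prop:self}. Each of
the following holds with probability at least $1-4e^{-d/8}-n^{-2}$.
\begin{itemize}
\item[(i)] If $M\geq CK^2n\log^2n$, no flat matrix is admissible.
\item[(ii)] For any $M$, no flat matrix with $\|\bs H\|_\infty\leq np/d$ is
admissible.
\end{itemize}
\end{proposition}

The proof uses the change of measure behind PAC-Bayesian margin bounds~\cite{LST}.
It treats each order of magnitude of the entries separately, as is done for
subsampled Fourier matrices in~\cite{HR}.

\begin{proof}
In case (ii), we discard the levels above $np/d$, so that $p_\tau=\tau d/n$ at the
remaining ones.

\emph{Thinning.} Given $\tau$ and a matrix $\tilde{\bs H}$, let $\bs S$ be the
pattern holding the signs of the entries with $|\tilde H_{ij}|>2\tau$. Put
$h:=\lceil n/\tau\rceil$. Form one thin pattern by keeping the first $h$ nonzero
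entries of each row of $\bs S$, and another by doing so in each column. Let
$\bs S^\circ$ be the larger of the two. Then
\begin{equation}
\label{eq:thin}
2|\bs S^\circ|\geq\min(|\bs S|,h^2).
\end{equation}
Indeed, if at least $h$ rows have more than $h$ nonzero entries, the first pattern
has size at least $h^2$. Otherwise, these long rows contribute fewer than $h$
entries to each column. The size of the second pattern is then at least their total
number of nonzero entries, while the first pattern contains all the other rows.

\emph{The good event.} We require, at every level,
\begin{gather}
\int\exp\big(\tfrac18p_\tau|\bs S^\circ|-N_\tau(\bs S^\circ)\big)\,
{\rm d}\pi_\tau(\tilde{\bs H})\leq n^7,\label{eq:good1}\\
\sum_i(D_{\tau,i}-8np_\tau)_++\sum_j(D'_{\tau,j}-8np_\tau)_+\leq n.\label{eq:good2}
\end{gather}
By~\eqref{eq:mgf} and Markov's inequality, the probability that $\cl A$ occurs
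and~\eqref{eq:good1} fails at a given level is at most $n^{-7}$. Since
$x_+\leq e^x$, the corresponding probability for~\eqref{eq:good2} is at most
$2e^{-np_\tau}$. The levels with $np_\tau=\tau d$ contribute at most $4e^{-d/8}$ in
total. The others occur only in case (i) and contribute at most
$2n^3e^{-np}\leq n^{-4}$. Altogether, \eqref{eq:good1} and~\eqref{eq:good2} hold at
all levels with the announced probability.

\emph{Contradiction.} On this event, suppose that $\bs H$ is flat and admissible,
with $\|\bs H\|_\infty\leq np/d$ in case~(ii). Let $n_\tau$ be the number of entries
with $|H_{ij}|>3\tau$. Each entry with $|H_{ij}|>3/8$ is counted at some level
$\tau\geq|H_{ij}|/6$, so
\begin{equation}
\label{eq:mass}
\textstyle\sum_\tau\tau^2n_\tau\geq\frac1{36}\big(1-\frac9{64}\big)n^2
\geq\frac1{50}n^2.
\end{equation}
Take $\tilde{\bs H}\sim\nu_\tau$ from Prop.~\ref{prop:code}. The inequality
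$\bb E_\nu F\leq\KL(\nu\|\pi)+\log\int e^F{\rm d}\pi$ and~\eqref{eq:good1} give
\begin{equation}
\label{eq:DV}
\tfrac18p_\tau\,\bb E_{\nu_\tau}|\bs S^\circ|\leq
\bb E_{\nu_\tau}N_\tau(\bs S^\circ)+\KL(\nu_\tau\|\pi_\tau)+7\log n.
\end{equation}
Say that $(i,j)\in\cl J_\tau$ \emph{fails} if $|\tilde H_{ij}-H_{ij}|>\tau$. An entry
counted in $N_\tau(\bs S^\circ)$ is $s$-tight with $s\tilde H_{ij}>2\tau$. It
therefore lies in $\cl J_\tau$, and it fails because $sH_{ij}\leq\tau$. By (a)
and~\eqref{eq:good2},
\[
\bb E_{\nu_\tau}N_\tau(\bs S^\circ)\leq\sum_i\phi_{\tau,i}D_{\tau,i}
+\sum_j\phi'_{\tau,j}D'_{\tau,j}\leq8np_\tau\Phi_\tau+n\phi^{\max}_\tau.
\]
On the other hand, an entry of $\cl J_\tau$ with $|H_{ij}|>3\tau$ either fails or
has $S_{ij}\neq0$. Since $n_\tau\leq n^2/(9\tau^2)\leq h^2$, \eqref{eq:thin} and (a)
give
\[
2\,\bb E_{\nu_\tau}|\bs S^\circ|\geq n_\tau-|\cl J_\tau^c|-n\Phi_\tau.
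\]
Inserting these two bounds in~\eqref{eq:DV} and using (c), we get
\[
n_\tau\leq|\cl J_\tau^c|+129\,n\Phi_\tau+C\,(n\Delta_\tau+\log n)/p_\tau.
\]
Multiply by $\tau^2/n^2$ and sum over the levels. We have
$1/p_\tau\leq n/(\tau d)+1/p$ and $\tau\leq50\sqrt{Kn}$. With~\eqref{eq:mass}, (b)
and~\eqref{eq:Delta}, this yields
\[
0.02\ \leq\ 0.0129+C\,\frac{K\log(2K)}{d}+C\,\frac{K^2\log^2n}{np},
\]
where the last term is absent in case (ii). This is impossible when the constants
in the hypotheses are large enough.
\end{proof}

\section{Consistent Basis Pursuit}
\label{sec:cobp}

For the model~\eqref{eq:model}, the program of~\cite{CoBP}, without its unit ball
constraint, is the semidefinite program
\[
\bs X^*\in\argmin_{\bs X\in\bb R^{n\times n}}\|\bs X\|_*\quad\text{s.t.}\quad
|X_{ij}+\xi_{ij}-q_{ij}|\leq\delta/2\ \ \text{for }(i,j)\in\Omega.
\tag{CoBP}
\]
Its constraints act on one entry at a time. This forces its error to be flat.

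\begin{proposition}[Flatness of minimizers]
\label{prop:flat}
Let $\bs X_0\in\cl K$. Let $\bs X^*\neq\bs X_0$ minimize the nuclear norm over a
product of $n^2$ closed intervals, possibly unbounded, that contains $\bs X_0$. Then
$n(\bs X^*-\bs X_0)/\|\bs X^*-\bs X_0\|_F$ is flat.
\end{proposition}

\begin{proof}
Write $\bs X_0=\bs U\bs\Sigma\bs V^T$. Flatness does not involve $\bs\Sigma$, so we
may rescale the problem and assume that $\bs H:=\bs X^*-\bs X_0$ has
$\|\bs H\|_F=n$. We have $\|\bs u_i-\bar{\bs u}_i\|\leq c_0/2$, hence
$\|\bs u_i\|\leq2\sqrt K$ and $s_{\min}(\bs U)\geq\sqrt n/4$. The same holds for
$\bs V$. Let $\bs P,\bs P'$ be the orthogonal projectors on the ranges of
$\bs U,\bs V$, with complements $\bs P_\perp,\bs P'_\perp$. For the canonical vectors
$\bs e_i$, both $\|\bs P\bs e_i\|$ and $\|\bs P'\bs e_i\|$ are at most $8\sqrt{K/n}$.

Let $\bs X^*=\bs U_*\bs\Sigma_*\bs V_*^T$ be a compact singular value decomposition.
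Put $\bs Y:=\bs P_\perp\bs U_*\bs\Sigma_*^{1/2}$ and
$\bs Y':=\bs P'_\perp\bs V_*\bs\Sigma_*^{1/2}$. As $\bs P_\perp\bs X_0=\bs0$,
\begin{equation}
\label{eq:dec}
\bs H=\bs P_\perp\bs H\bs P'+\bs P\bs H+\bs P_\perp\bs H\bs P'_\perp
=\bs A\bs V^T+\bs U\bs A'^T+\bs Y\bs Y'^T,
\end{equation}
for some $\bs A,\bs A'\in\bb R^{n\times r}$ with
$\|\bs A\|_F,\|\bs A'\|_F\leq4\sqrt n$.

By optimality, there is a subgradient $\bs W$ of the nuclear norm at $\bs X^*$ such
that $\scp{\bs W}{\bs X-\bs X^*}\geq0$ for all feasible $\bs X$. It satisfies
$\|\bs W\|\leq1$, $\bs W\bs V_*=\bs U_*$ and $\bs W^T\bs U_*=\bs V_*$. Replacing a
single entry of $\bs X^*$ by that of $\bs X_0$ preserves feasibility, so
$W_{ij}H_{ij}\leq0$ for all $i,j$. The matrix $\bs F:=\bs W\bs H^T$ thus has a
nonpositive diagonal, and $\|\bs F\|_F\leq n$. Moreover,
\[
\bs Y\bs Y^T=\bs P_\perp\bs W(\bs X^*)^T\bs P_\perp=\bs P_\perp\bs F\bs P_\perp
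=\bs F-\bs P\bs F-\bs P_\perp\bs F\bs P.
\]
Reading the diagonal gives
\[
\|\bs y_i\|^2\leq\|\bs P\bs e_i\|\,\big(\|\bs P\bs F\bs e_i\|
+\|\bs F^T\bs P_\perp\bs e_i\|\big).
\]
Squaring and summing over $i$,
\[
\textstyle\sum_i\|\bs y_i\|^4\leq128\,\frac Kn\,
\big(\|\bs P\bs F\|_F^2+\|\bs P_\perp\bs F\|_F^2\big)\leq128\,Kn.
\]
Hence $m_i:=\max(1,\|\bs a_i\|,\|\bs y_i\|^2/\sqrt K)$ satisfies~\eqref{eq:flat2},
since $1+16+128=145$. The primed quantities are handled by transposition. Finally,
replacing $\bs U,\bs V$ by $\bar{\bs U},\bar{\bs V}$ in~\eqref{eq:dec} changes entry
$(i,j)$ by at most $\frac{c_0}2(m_i+m'_j)$, which gives~\eqref{eq:flat1}.
\end{proof}

\subsection{Error Decay}

We can now state our main result.

\begin{theorem}
\label{thm:main}
Let $K=\mu r$, $M\geq CK^2n\log^2n$ and $d\geq CK\log(2K)$. Assume (G) with
$B\geq2d+C\log n$, or assume (D) with any $\delta>0$. With probability at least
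$1-4e^{-d/8}-n^{-2}$, every solution of CoBP satisfies
\[
\tfrac1n\|\bs X^*-\bs X_0\|_F\ \leq\ \delta\,\frac{d\,n}{M}.
\]
\end{theorem}

\begin{proof}
Suppose that $\epsilon:=\frac1n\|\bs X^*-\bs X_0\|_F$ exceeds
$\delta dn/M=\delta d/(np)$. Then $\bs H:=(\bs X^*-\bs X_0)/\epsilon$ is flat by
Prop.~\ref{prop:flat} and admissible by~\eqref{eq:adm}. This is excluded by
Prop.~\ref{prop:width}(i).
\end{proof}

Taking $d$ a large multiple of $K\log(2K)$ gives~\eqref{eq:informal}. The error
bound then involves neither the condition number of $\bs X_0$ nor any logarithm
of~$n$. The theorem also covers the usual Gaussian model.

\begin{corollary}
\label{cor:gauss}
Let $\bs X_0=\bs U\bs V^T$, where $\bs U,\bs V\in\bb R^{n\times r}$ have independent
standard Gaussian entries and $r\geq\log n$. Let $\bs\xi=\bs0$,
$\delta\leq(2r)^{-C}$ and $M\geq Cr^2n\log^2n$. With probability $1-O(n^{-2})$, every
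solution of CoBP satisfies
\[
\tfrac1n\|\bs X^*-\bs X_0\|_F\lesssim\delta\,\frac{rn\log(2r)}{M}.
\]
\end{corollary}

\begin{proof}
Let $\mu$ be a large constant and $\eta:=c_0/\sqrt K$. Partition $\bb R$ into
intervals of length $\eta$. Let $\bar{\bs U},\bar{\bs V}$ hold the midpoints of the
intervals containing the entries of $\bs U,\bs V$. Since $M\leq n^2$, the ratio $n/r$
is large. By standard Gaussian estimates, with probability $1-O(n^{-2})$, both
$\bs U$ and $\bs V$ have rows of norm at most $\sqrt K/2$ and least singular value at
least $\frac34\sqrt n$. Then~\eqref{eq:incoh} holds.

Condition on any $\bar{\bs U},\bar{\bs V}$ satisfying~\eqref{eq:incoh}. The entries
remain independent. On each of their intervals, the Gaussian density varies by a
factor at most $\exp(\eta(\sqrt K+\eta))\leq2$. We are thus in setting (G), with
$B=r\log_+(c_0^2/(4K\delta))$. Apply Theorem~\ref{thm:main} with $d$ a large multiple
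of $r\log(2r)$. The condition on $\delta$ ensures the one on $B$.
\end{proof}

In this corollary $\|\bs X_0\|_\infty\lesssim r$ with high probability. At the
largest allowed $\delta$, each observation therefore takes $O(\log r)$ bits.

\paragraph{Inexact signals:} Suppose that $\bs X_0+\bs Z$ is quantized in place of
$\bs X_0$, for a fixed unknown $\bs Z$ with $\|\bs Z\|_\infty\leq\zeta$, and replace
$\delta/2$ by $\delta/2+\zeta$ in CoBP. Define the $t^s_{ij}$ with the offsets
$\bs\xi+\bs Z$. Then $\bs X_0$ is feasible, and every feasible $\bs X_0+\bs E$ has
$sE_{ij}\leq t^s_{ij}+2\zeta$ on $\Omega$. As all levels are at least $1/8$, the proof
of Theorem~\ref{thm:main} gives the bound $\delta dn/M+16\zeta$.

\subsection{Bounded Entries}

Following~\cite{CoBP}, let CoBP$_\lambda$ be CoBP with the additional constraint
$\|\bs X\|_\infty\leq\lambda$. For coarse dithered quantizers, this constraint
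removes the condition on $M$.

\begin{corollary}
\label{cor:box}
Assume (D), $\|\bs X_0\|_\infty\leq\lambda$ and $d\geq CK\log(2K)$. For any $M$, with
probability at least $1-4e^{-d/8}-n^{-2}$, every solution of CoBP$_\lambda$ satisfies
$\frac1n\|\bs X^*-\bs X_0\|_F\leq\max(\delta,2\lambda)\,dn/M$.
\end{corollary}

\begin{proof}
The feasible set is still a product of intervals. If the bound fails, the matrix
$\bs H$ in the proof of Theorem~\ref{thm:main} is flat and admissible, and
$\|\bs H\|_\infty\leq2\lambda/\epsilon\leq np/d$. This is excluded by
Prop.~\ref{prop:width}(ii).
\end{proof}

The choice $\delta=2\lambda$ gives one bit per observed entry.

\section{Optimality}
\label{sec:lower}

The rate of Theorem~\ref{thm:main} cannot be improved by more than
$\mu\log(2\mu r)$, even by a decoder that knows $\cl K$. We use \v{S}id\'ak's
inequality~\cite{Sidak}: a centered Gaussian measure of an intersection of symmetric
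slabs is at least the product of their measures. Its use for bounding volumes from
below goes back to Gluskin~\cite{Gluskin}.

\begin{proposition}
\label{prop:lower}
Assume (G) with uniform densities and any offsets. Let $M\geq rn$ and
$\eta\sqrt r\,\min_k\sigma_k\geq\delta$. Then every estimator $\hat{\bs X}$ satisfies
$\frac1n\|\hat{\bs X}-\bs X_0\|_F\geq c\,\delta rn/M$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
Reveal $\bs V$ to the decoder and condition on it. Write
$\bs V=\tilde{\bs V}\bs T$ with $\bs T:=(\bs V^T\bs V)^{1/2}$, so that
$\tilde{\bs V}$ has orthonormal columns. Row $i$ of $\bs X_0$ is
$\tilde{\bs V}\bs x$, where $\bs x:=\bs T\bs\Sigma\bs u_i$ is uniform on a
parallelepiped. Set $w:=\eta\,s_{\min}(\bs T\bs\Sigma)\geq\frac14\delta\sqrt{n/r}$.
Given all the data, $\bs x$ is uniform on a cell $\cl C$. This cell is bounded by the
$r$ pairs of faces of the parallelepiped and, for each observed $(i,j)$, by a family
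of parallel hyperplanes with spacing $\delta/\|\tilde{\bs v}_j\|$.

Let $\rho_l$ be the distance from $\bs x$ to the $l$-th of these pairs or families.
For a pair of faces, $\bb P(\rho_l\leq t)\leq2t/w$. Each one-dimensional marginal of
$\bs x$ is log-concave with variance at least $w^2/12$, so its density $f$ is
unimodal and at most $C/w$. Unimodality gives
$\sum_{k\in\bb Z}f(z+kh)\leq1/h+\sup f$ for all $z$ and $h>0$. For the family of
column $j$, we deduce
$\bb P(\rho_l\leq t)\lesssim t\,(\|\tilde{\bs v}_j\|/\delta+1/w)$.

Let $\psi(z):=-\log\bb P(|g|<z)$ with $g\sim\cl N(0,1)$. This function is decreasing
and integrable on $(0,\infty)$. Put $a:=\delta\sqrt{r/n}/p$ and
$\Psi:=\sum_l\psi(\rho_l/a)$. Since $\sum_j\|\tilde{\bs v}_j\|\leq\sqrt{nr}$ and
$r\leq np$, averaging over $\bs x$ and $\Omega$ gives
\[
\bb E\Psi\lesssim a\,\big(p\sqrt{nr}/\delta+(np+r)/w\big)\lesssim r.
\]
The set $\cl C-\bs x$ contains an intersection of open symmetric slabs of half-widths
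$\rho_l$. By \v{S}id\'ak's inequality, its measure under $\cl N(\bs0,a^2\bs I)$ is at
least $e^{-\Psi}$, so $\vol(\cl C)\geq a^re^{-\Psi}$. By Markov's inequality,
$\vol(\cl C)\geq(ca)^r$ with probability at least $0.9$.

For a small universal $c'$, a ball of radius $c'a\sqrt r$ has volume at most
$(ca)^r/10$. The error on row $i$ therefore exceeds
$c'a\sqrt r=c'\delta r/(p\sqrt n)$ with probability at least $0.8$. By Markov's
inequality again, this happens for at least half of the rows with probability at
least $0.6$. In that case $\|\hat{\bs X}-\bs X_0\|_F\gtrsim\delta r/p$.
\end{proof}

Since the offsets are arbitrary, dithering does not avoid this bound.

The term $\log n$ in the condition on $B$ is also needed in general. Take $r=\mu=1$,
$\eta=c_0$, $p=1$, $\bs\xi=\bs0$ and uniform densities. Let all $\bar v_j$ equal $1$,
and let half of the $\bar u_i$ equal $0$ and the others $1$. If $0<B\leq\log n$, each
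row with $\bar u_i=0$ has $\sigma_1u_i\in(0,\delta/2)$ with probability
$\eta e^{-B}/8\gtrsim1/n$. Such a row is rounded to the constant $\delta/2$, wherever
$\sigma_1u_i$ lies in this interval. With probability bounded below, every decoder
then has an error of order at least $\delta/\sqrt n$, instead of $\delta/n$.

\section{Conclusion}
\label{sec:conclusion}

We have shown that CoBP completes a low-rank matrix from rounded entries with an
error decaying like $M^{-1}$, with nearly linear dependence on the rank. For generic
matrices and a fine enough quantizer, this requires neither dense measurements nor
dithering. Unlike the guarantee of~\cite{CoBP}, ours holds for one signal at a time,
and we have not tried to optimize its constants. Three questions remain open: whether
the factor $\mu\log(2\mu r)$ between our bounds can be reduced, whether a constant
number of bits suffices in Cor.~\ref{cor:gauss}, and whether
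Theorem~\ref{thm:main} extends down to the $O(\mu rn\log n)$ entries that suffice for
exact completion~\cite{Hariri,Yan}.

\end{document}
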